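# How often does the most informative predictor change in quantile regression? A cube root threshold

Claude

*Autonomous unpublished manuscript*

**Summary.** Marginal quantile regression selects, at each quantile level, the predictor with the smallest check loss. We study how often this choice changes as the level moves through a compact interval. The setting is a linear quantile model with a fixed number of bounded predictors, smooth coefficients and effects of size $h\to0$, where $h\ge n^{-1/2}$. Suppose that the population choice changes once, transversally, and that $nh^2\to\infty$, so that selection is consistent at every other fixed level. We show that the sample choice changes exactly once, with probability tending to 1, if and only if $nh^3\to\infty$. When $nh^3\to0$, the number of changes multiplied by $(nh^3)^{1/2}$ has an exponential limit. Under the null hypothesis and root-$n$ local alternatives, the number divided by $n^{1/4}$ converges to a weighted sum of Brownian local times. Limits are also obtained for exchangeable active predictors and for fine grids of levels.

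*Keywords*: Averaged regression quantile; Level crossings; Local time; Marginal regression; Non-standard asymptotics; Quantile regression

## 1. Introduction

Let $Y$ be a response and $X=(X_1,\ldots,X_p)^{\mathrm T}$ a vector of predictors, with $p\ge2$ fixed. Wang *et al.* (2018) extended the marginal test of McKeague and Qian (2015) to quantile regression. They regress $Y$ on each predictor separately at level $\tau$, and test the slope of the predictor $\hat k_n(\tau)$ that has the smallest check loss. One attraction of this rule is that different levels may select different predictors. The same idea motivates quantile-adaptive screening and selection (He *et al.*, 2013; Zheng *et al.*, 2015).

An analyst who plots $\hat k_n(\tau)$ against $\tau$ will be inclined to read its changes as heterogeneity. We ask how many changes the plot contains, and when that number is the population number. To our knowledge this question has not been studied. For bounded predictors and smooth linear quantile effects of size $h\to0$, the answers are as follows.

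| Population | Effect size | Number of changes in the sample |
|---|---|---|
| One transversal change | $h\gg n^{-1/3}$ | 1, with probability tending to 1 |
| One transversal change | $h\asymp n^{-1/3}$ | at least 3, with probability bounded away from 0 |
| One transversal change | $n^{-1/2}\ll h\ll n^{-1/3}$ | $(nh^3)^{-1/2}\times$ an exponential variable |
| Null or local alternative | $h=n^{-1/2}$ | $n^{1/4}\times$ a local time functional |
| Exchangeable leading predictors | $h\gg n^{-1/2}$ | $h^{-1/2}\times$ a local time functional |

The cube root has a simple heuristic explanation. The derivative in $\tau$ of a minimized check loss is the sum of its residuals. For two competing predictors, the difference between these sums has a systematic part of order $nh^2$. Its noise comes from the roughly $nh$ observations between the two fits, and has order $(nh)^{1/2}$. The systematic part dominates when $nh^3$ is large.

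Three lines of earlier work are close to ours. First, Wang *et al.* (2018) derived the limit of their selected statistic at finitely many fixed levels, and Koenker and Machado (1999) derived weak limits of check loss differences as processes in $\tau$. Such limits do not determine the count. Indeed, the limiting loss curves cross infinitely often if they cross at all.

Secondly, the sum of residuals is an affine function of the averaged regression quantile (Bassett and Koenker, 1982). Jurečková and Picek (2014) showed that, after centring, this is equivalent to first order to an ordinary sample quantile of the errors. Our count is governed by the remainder in that equivalence, which is of the type found by Bahadur (1966) and Kiefer (1967). Portnoy (1991) bounded a different count, the number of breakpoints of a single regression quantile process, by $O_p(n\log n)$.

Thirdly, normalized crossing counts of smoothed Gaussian processes and semimartingales are known to approximate local time (Azaïs and Florens-Zmirou, 1987; Perera and Wschebor, 1998; Wschebor, 2006). That work suggests the form of two of our limits, but it concerns a given process convolved with a given kernel. Here the minimization itself does the smoothing, over a window that depends on the whole sample. The loss curves also have many kinks inside each window, so crossings at finer scales must be controlled. We do this by averaging over a perturbation of the data that is small in total variation.

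Section 2 states the results and Section 3 discusses their scope. All proofs are in Appendix A.

## 2. The path of the selected predictor

### 2.1. Marginal quantile regression across levels

Let $(y_i,x_i)$, $i=1,\ldots,n$, be independent copies of $(Y,X)$, let $\mathcal T=[\underline\tau,\bar\tau]\subset(0,1)$ and write $\rho_\tau(u)=u\{\tau-I(u<0)\}$. Define
$$
L_k(\tau)=\min_{\alpha,\theta}\sum_{i=1}^n\rho_\tau(y_i-\alpha-\theta x_{i,k}),\qquad
\bar L_k(\tau)=n\min_{\alpha,\theta}E\{\rho_\tau(Y-\alpha-\theta X_k)-\rho_\tau(Y)\}.
$$
Let $\hat k_n(\tau)$ and $k_0(\tau)$ be the smallest indices that minimize $L_k(\tau)$ and $\bar L_k(\tau)$ respectively. The number of changes is
$$
N_n=\sup\sum_l I\{\hat k_n(t_l)\ne\hat k_n(t_{l+1})\},
$$
where the supremum is over finite increasing sequences in $\mathcal T$. It is finite because each $L_k$ is the minimum of finitely many linear functions of $\tau$.

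### 2.2. Small effect model

*Assumption 1.* The law of $X$ is fixed and has bounded support. Moreover $E(X)=0$, and $\Sigma=E(XX^{\mathrm T})$ is positive definite with unit diagonal.

*Assumption 2.* For $\tau$ in an open interval $\mathcal U$ containing $\mathcal T$,
$$
Q_\tau(Y\mid X)=q(\tau)+hX^{\mathrm T}b(\tau).\tag{1}
$$
Here $q$ is twice continuously differentiable with $q'>0$, $b$ is continuously differentiable, and $h=h_n\to0$ with $h\ge n^{-1/2}$.

Standardizing the predictors does not alter the losses. No moments of $Y$ are required, and its conditional quantiles outside $\mathcal U$ are unrestricted. The choice $h=n^{-1/2}$ gives the local model of Wang *et al.* (2018) around the null hypothesis.

Put $m(\tau)=\Sigma b(\tau)/q'(\tau)$. The population marginal slope of $X_k$ is $hq'm_k+O(h^2)$, and to first order $k_0$ maximizes $|m_k|$. For a random variable $D$ and $a>0$, define
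$$
\kappa_0(D,a)=\left(\frac{2E|D|}{\pi a}\right)^{1/2}.
$$

### 2.3. Limiting behaviour at a true change

*Assumption 3.* There is an interior point $\tau^*$ of $\mathcal T$ such that $|m_k(\tau)|$ is uniquely maximized by $k=1$ for $\tau<\tau^*$ and by $k=2$ for $\tau>\tau^*$. At $\tau^*$ only these two indices attain the maximum, its value is $a>0$, and $g=(|m_2|-|m_1|)'(\tau^*)>0$.

**Theorem 1.** Suppose that assumptions 1–3 hold and $nh^2\to\infty$. For large $n$, $k_0$ changes exactly once, and all changes of $\hat k_n$ lie within $O_p\{(nh^2)^{-1/2}\}$ of that point. Furthermore:

(a) $P(N_n=1)\to1$ if and only if $nh^3\to\infty$. If $nh^3$ is bounded, then $\liminf P(N_n\ge3)>0$.

(b) If $nh^3\to0$, then
$$
(nh^3)^{1/2}N_n\xrightarrow{\mathrm d}g^{-1}\kappa_0(X_2-sX_1,a)\,\mathcal E,
$$
where $s$ is the sign of $m_1(\tau^*)m_2(\tau^*)$ and $\mathcal E$ is standard exponential.

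Thus, for $n^{-1/2}\ll h\ll n^{-1/3}$, the location of the change is estimated consistently, but the change appears as a cluster of diverging size.

### 2.4. Limiting behaviour under the local model

Let $(B_1,\ldots,B_p)$ be a Brownian bridge with covariance $\{\min(\tau,\tau')-\tau\tau'\}\Sigma$, and let $Z_k=m_k+B_k$. For a real process $W$, write $\ell_W$ for its local time at zero, normalized as an occupation density:
$$
\ell_W(J)=\lim_{\eta\downarrow0}(2\eta)^{-1}\int_J I\{|W(\tau)|\le\eta\}\,\mathrm d\tau .
$$

**Theorem 2.** Suppose that assumptions 1 and 2 hold with $h=n^{-1/2}$, and let $\mathcal K_{jks}=\{\tau\in\mathcal T:Z_j=sZ_k,\ |Z_j|=\max_{1\le i\le p}|Z_i|\}$. Then
$$
n^{-1/4}N_n\xrightarrow{\mathrm d}\mathcal N=\sum_{j<k}\sum_{s=\pm1}\int_{\mathcal K_{jks}}\kappa_0\{X_j-sX_k,|Z_j(\tau)|\}\,\ell_{Z_j-sZ_k}(\mathrm d\tau).
$$

The limit is finite, and it is zero on the event that one predictor leads throughout. Under the null hypothesis its law does not depend on the distribution of $Y$.

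**Corollary 1.** In theorem 2 let $b=0$, and put $\Upsilon=\int_{\mathcal T}\{\tau(1-\tau)\}^{-3/4}\mathrm d\tau$.

(a) If $p=2$, then
$$
E(\mathcal N)=\frac{\Gamma(1/4)\,\Upsilon}{(2\pi^3)^{1/2}}\sum_{s=\pm1}\frac{(E|X_1-sX_2|)^{1/2}}{(1-s\Sigma_{12})^{1/2}(1+s\Sigma_{12})^{1/4}} .
$$

(b) If the predictors are independent with a fixed common symmetric law, then as $p\to\infty$
$$
\mathcal N/(2\log p)^{1/4}\to\{E|X_1-X_2|/(2\pi)\}^{1/2}\,\Upsilon\quad\text{in probability.}
$$

For two independent balanced binary predictors and $\mathcal T=[0.1,0.9]$, part (a) gives $E(\mathcal N)\approx2.6$. In part (b) the limit in $n$ is taken first.

### 2.5. Equally informative predictors

The count can also diverge when effects are much larger than $n^{-1/3}$. The next result covers the kind of symmetry found in case 3 of the simulations of Wang *et al.* (2018).

**Theorem 3.** Suppose that assumptions 1 and 2 hold and $nh^2\to\infty$. Suppose that $b$ and the law of $X$ are invariant under permutations of the first $p_0\ge2$ coordinates. Suppose also that, on $\mathcal T$, $m_1>0$ and $m_1>|m_k|$ for $k>p_0$. Let $\mathcal K_{jk1}=\{\tau\in\mathcal T:B_j=B_k=\max_{1\le i\le p_0}B_i\}$. Then
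$$
h^{1/2}N_n\xrightarrow{\mathrm d}\sum_{j<k\le p_0}\int_{\mathcal K_{jk1}}\kappa_0\{X_j-X_k,m_1(\tau)\}\,\ell_{B_j-B_k}(\mathrm d\tau).
$$

This includes pure location models, in which no slope varies with $\tau$.

### 2.6. Finite grids of levels

For fixed $\delta>0$, let $N_{n,\delta}$ be the number of changes along the grid $\tau_l=\underline\tau+l\delta h$ in $\mathcal T$. Define
$$
\kappa_\delta(D,a)=\frac1{a\delta}\left\{\frac2\pi E\int_0^\delta\!\!\int_0^\delta(a|D|-|t-t'|)_+\,\mathrm dt\,\mathrm dt'\right\}^{1/2}.
$$

**Theorem 4.** Under their respective assumptions, theorems 1(b), 2 and 3 remain true with $N_{n,\delta}$ in place of $N_n$ and $\kappa_\delta$ in place of $\kappa_0$.

The ratio $\kappa_\delta/\kappa_0$ tends to 1 as $\delta\to0$ and to 0 as $\delta\to\infty$. The path therefore has resolution $h$. In the local model, a large multiple of $n^{1/2}$ levels reveals nearly all its changes.

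## 3. Discussion

In the model studied here, consistent selection at individual levels needs $nh^2\to\infty$, whereas recovering the number of changes needs $nh^3\to\infty$. The second threshold is a property of the minimum loss rule, and is not a lower bound for all procedures. For example, under assumption 3 a fixed grid that contains the end points of $\mathcal T$ shows one change, with probability tending to 1, as soon as $nh^2\to\infty$. Refining the grid can therefore make the answer worse. Theorems 2 and 3 show that frequent changes are not by themselves evidence of heterogeneity.

Our results are asymptotic, and we have not assessed their finite sample accuracy. They do not cover extreme levels or a dimension that grows with $n$. At $h\asymp n^{-1/3}$ we prove inconsistency but do not identify a limit law.

## Appendix A

Lemmas 1 and 2 expand the loss differences. Lemma 3 reduces the count to a grid, and lemma 4 evaluates grid counts. Throughout, $n$ is large, $C$ denotes constants that do not depend on $n$, and
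$$
\epsilon=(nh^2)^{-1/2}\le1,\qquad \zeta=(nh^3)^{1/2}=h^{1/2}/\epsilon .
$$

Let $\tilde x=(1,x^{\mathrm T})^{\mathrm T}$, with coordinates $0,\ldots,p$. Other $p$-vectors are given zeroth coordinate 0. Put $\tilde\Sigma=E(\tilde X\tilde X^{\mathrm T})$ and $\mu=b/q'$. Let $P_k$ be the projection on the span of the unit vectors $e_0$ and $e_k$, so that $P_k\tilde\Sigma P_k=P_k$.

Write $y_i=Q_{U_i}(Y\mid x_i)$, where the $U_i$ are independent uniform variables, independent of the $x_i$. The process
$$
B_n(\tau)=n^{-1/2}\sum_i\tilde x_i\{\tau-I(U_i\le\tau)\}
$$
converges weakly to a Brownian bridge $(B_0,\ldots,B_p)$. We use an almost sure representation of this uniform convergence. In theorem 1 we change the signs of predictors so that $m_1(\tau^*)=m_2(\tau^*)=a$, and take $(j,k,s)=(2,1,1)$.

### A.1. Expansion of the loss differences

Let $c=(1,2,\ldots,p)^{\mathrm T}$ and $d=\Sigma^{-1}c$. Let $\chi$ be smooth, compactly supported in $\mathcal U$ and equal to 1 near $\mathcal T$. For $r\in[0,1]$, the *perturbed sample* has responses $y_i^r=Q_{U_i^r}(Y\mid x_i)$, where
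$$
U_i^r=U_i+rn^{-1/2}\chi(U_i)\,d^{\mathrm T}x_i .
$$
Given $x_i$, the density of $U_i^r$ is $1+O(rn^{-1/2})$. The squared Hellinger distance per observation is therefore $O(r^2/n)$, and
$$
d_{\mathrm{TV}}(\text{perturbed sample},\text{original sample})\le C_0r.\tag{2}
$$

Until Section A.3, losses are computed from the perturbed sample. The process $B_n$ and the following processes always use the original $U_i$:
$$
G_\tau(w)=(nh)^{-1/2}\Big[\sum_i\tilde x_i\{I(U_i\le\tau+hw^{\mathrm T}\tilde x_i)-I(U_i\le\tau)\}-nh\tilde\Sigma w\Big],
$$
$$
R_\tau(w,w')=\int_0^1(w'-w)^{\mathrm T}G_\tau\{w+t(w'-w)\}\,\mathrm dt .
$$
The zeroth coordinate of $G_\tau$ is written $G_{\tau,0}$.

**Lemma 1.** Fix $K$ and restrict $w$ and $w'$ to the ball of radius $K$.

(a) We have $\sup_{\tau,w}|G_\tau(w)|=O_p\{\log(1/h)\}$ and $\sup_\tau\sup_{|w-w'|\le h^{1/4}}|G_\tau(w)-G_\tau(w')|=o_p(1)$.

(b) For each $\tau$, $E\sup_w|G_\tau(w)|^2\le C$. For fixed $\eta\in(0,1)$ and large $n$, $E\sup_{|w-w'|\le\eta}|G_\tau(w)-G_\tau(w')|\le C\eta^{1/3}$. The constants do not depend on $\tau$ or $\eta$.

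*Proof.* For a uniformly bounded class of functions with $Ef^2<\sigma^2$, lemma 19.36 of van der Vaart (1998) gives
$$
E\sup_f\Big|\sum_i(f_i-Ef)\Big|\le C(n^{1/2}\mathcal J+\mathcal J^2/\sigma^2),
$$
where $\mathcal J$ is the $L_2$ bracketing entropy integral up to $\sigma$.

Apply this to the coordinates of $\tilde x[I\{U\le u(x)\}-I\{U\le u'(x)\}]$. Suppose that $|u-u'|\le t_0$, and that the thresholds can be covered by $(Ct_1/t)^C$ uniform balls of each radius $t\le t_1$, where $1/n\le t_0\le t_1$. Each pair of balls gives a bracket of size $Ct^{1/2}$. Hence the expected supremum is at most
$$
C(nt_0)^{1/2}\log(2t_1/t_0).\tag{3}
$$
The same bound holds if either inequality in the indicators is strict.

For part (a), take $t_1=C$, with $t_0=Ch$ or $Ch^{5/4}$. For the first moments in part (b), take $t_1=Ch$, with $t_0=Ch$ or $C\eta h$. Resampling one observation changes $\sup_w|G_\tau(w)|$ by at most $C(nh)^{-1/2}$, and only with probability $O(h)$. The Efron–Stein inequality therefore bounds its variance. ∎

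Fix $j\ne k$ and define
$$
z=\epsilon(B_n+rc),\qquad Z_n=m+z,\qquad w_k=P_kZ_n-\mu-r\epsilon d,
$$
$$
H=(L_k-L_j)/\zeta,\qquad\bar H=(\bar L_k-\bar L_j)/\zeta .
$$

**Lemma 2.** Suppose that assumptions 1 and 2 hold.

(a) The function $(\bar L_k-\bar L_j)/(nh^2)-q'(m_j^2-m_k^2)/2$ is $O(h)$, and its derivative is $o(1)$, uniformly on $\mathcal T$. In particular,
$$
\Delta_n:=\bar H/q'-(m_j^2-m_k^2)/(2\epsilon h^{1/2})=O(\zeta),\qquad h\bar H'=O(\zeta).
$$

(b) Uniformly in $\tau\in\mathcal T$ and $r\in[0,1]$,
$$
H/q'=(Z_{n,j}^2-Z_{n,k}^2)/(2\epsilon h^{1/2})+R_\tau(w_j,w_k)+\Delta_n+o_p(1),\tag{4}
$$
$$
h\,\partial_\tau(H-\bar H)/q'=G_{\tau,0}(w_k)-G_{\tau,0}(w_j)+o_p(1),\tag{5}
$$
$$
h^{1/2}\partial_rH/q'=jZ_{n,j}-kZ_{n,k}+o_p(1).\tag{6}
$$
Equation (5) holds for both one-sided derivatives. For each $\tau$, $H$ is Lipschitz in $r$ and equation (6) holds for almost every $r$.

*Proof.* Parameterize fitted values by $f(v)=q(\tau)+hq'(\tau)v^{\mathrm T}\tilde x$, with $v$ in a large ball. Let $u=u(\tau,v,x)$ solve $Q_u(Y\mid x)=f(v)$. With $t=(v-\mu)^{\mathrm T}\tilde x$, Taylor expansion of model (1) gives
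$$
u=\tau+ht-h^2(q''t^2/2+t\,x^{\mathrm T}b')/q'+o(h^2),\qquad \partial_vu=h\tilde x\{1+O(h)\}.\tag{7}
$$

*Population objective.* The convex function
$$
\bar\Lambda(v)=(h^2q')^{-1}E[\rho_\tau\{Y-f(v)\}-\rho_\tau(Y)]
$$
has gradient $\Phi(v)=h^{-1}E\{\tilde X(u-\tau)\}$. Thus $\Phi(\mu)=0$ and $\nabla\Phi=\tilde\Sigma+O(h)$. For bounded $z$, let $v_k(z)$ minimize $\bar\Lambda(v)-z^{\mathrm T}v$ over the range of $P_k$, and let $\Psi_k(z)$ be the minimum. The first-order conditions give
$$
v_k(0)=P_km+O(h),\qquad v_k(z)=v_k(0)+P_kz+O(h|z|).\tag{8}
$$
Since $\nabla\Psi_k=-v_k$,
$$
\Psi_k(z)-\Psi_k(0)=-\{|P_k(m+z)|^2-m_k^2\}/2+O(h|z|).\tag{9}
$$
Integrating $\Phi$ gives $\Psi_k(0)-\Psi_j(0)=(m_j^2-m_k^2)/2+O(h)$, which is the first claim in part (a).

By the envelope theorem,
$$
(\bar L_k-\bar L_j)'=nhq'\{v_{j,0}(0)-v_{k,0}(0)\}.\tag{10}
$$
Insert expansion (7) in $\Phi_0\{v_k(0)\}=0$. In its second-order term we may take $t=m_kX_k-\mu^{\mathrm T}X$, for which
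$$
Et^2=\mu^{\mathrm T}\Sigma\mu-m_k^2,\qquad E(tX^{\mathrm T}b')=m_k(q'm_k)'-\mu^{\mathrm T}\Sigma b' .
$$
Hence $q'v_{k,0}(0)=h(q'm_k^2)'/2+o(h)$, up to a term that is free of $k$. This completes part (a).

*Sample objective.* Let $\Lambda(v)=(nh^2q')^{-1}\sum_i\rho_\tau\{y_i^r-f_i(v)\}$, and let $\psi_i$ be any subgradient of $\rho_\tau$ at the $i$th residual. We claim that, uniformly,
$$
-(nh)^{-1}\sum_i\tilde x_i\psi_i=\Phi(v)-z+\epsilon h^{1/2}\{G_\tau(v-\mu-r\epsilon d)+o_p(1)\}.\tag{11}
$$
The $i$th residual is non-positive exactly when $U_i\le u-rh\epsilon\,d^{\mathrm T}x_i$. This threshold is Lipschitz in $(\tau,v,r)$, and is within $O(h^2)$ of the threshold in $G_\tau(v-\mu-r\epsilon d)$. Bound (3) with $t_0=h^{5/4}$ proves the claim when all zero residuals have $\psi_i=\tau-1$, and also when they all have $\psi_i=\tau$. Subtracting the zeroth coordinates in these two cases shows that there are $o_p\{(nh)^{1/2}\}$ zero residuals. The claim follows for all subgradients.

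By equation (11) and lemma 1(a), with probability tending to 1 all subgradients point outwards on the sphere of radius $h^{1/3}$ about $v_k(z)$ in the range of $P_k$. Every minimizer $\hat v_k$ of $\Lambda$ on that range thus lies inside the sphere. Its first-order condition gives
$$
\hat v_k=v_k(z)-\epsilon h^{1/2}\{P_kG_\tau(w_k)+o_p(1)\}.\tag{12}
$$
By convexity,
$$
0\le\Lambda\{v_k(z)\}-\Lambda(\hat v_k)=O_p\{\epsilon^2h\log^2(1/h)\}=o_p(\epsilon h^{1/2}).
$$
Integrating equation (11) from $v_j(z)$ to $v_k(z)$ now yields
$$
\Lambda(\hat v_k)-\Lambda(\hat v_j)=\Psi_k(z)-\Psi_j(z)+\epsilon h^{1/2}\{R_\tau(w_j,w_k)+o_p(1)\}.
$$
Together with equation (9) and $z=O_p(\epsilon)$, this proves equation (4).

*Derivatives.* Each one-sided derivative of $L_k$ in $\tau$ is the sum of residuals at some minimizer. Since $n^{-1}\sum x_i=O_p(h\epsilon)$,
$$
\partial_\tau(L_k-L_j)=nhq'\{\hat v_{j,0}-\hat v_{k,0}+O_p(h\epsilon)\}.
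$$
Equations (8), (10) and (12) give equation (5).

As a function of $r$, the loss at a fixed minimizer touches $L_k$ from above. Where $\partial_rL_k$ exists, it therefore equals $\sum_i\psi_{ik}\partial_ry_i^r$ for some subgradients $\psi_{ik}$ at $\hat v_k$. We have $\psi_{ik}=\psi_{ij}$ except for $O_p(nh)$ observations with $U_i=\tau+O_p(h)$. For these, $\partial_ry_i^r=h\epsilon\{q'(\tau)+O_p(h)\}d^{\mathrm T}x_i$. By equation (11),
$$
\sum_i\tilde x_i(\psi_{ik}-\psi_{ij})=nh\{\tilde\Sigma(P_j-P_k)Z_n+o_p(1)\}.
$$
Since $\Sigma d=c$, equation (6) follows. ∎

The definitions give
$$
G_{\tau+th}(w)=G_\tau(w+te_0)-G_\tau(te_0),\qquad B_n(\tau+th)-B_n(\tau)=-h^{1/2}G_\tau(te_0)+O_p(h).
$$
Thus $w_j$ and $w_k$ vary by $o_p(h^{1/4})$ over a *cell* $[\tau_l,\tau_{l+1}]$. Evaluating them and $q'$ at $\tau_l$, we obtain, uniformly in $l$, $r$ and $t\in[0,\delta]$,
$$
h\,\partial_\tau(H-\bar H)(\tau_l+th)/q'=G_{\tau_l,0}(w_k+te_0)-G_{\tau_l,0}(w_j+te_0)+o_p(1).\tag{13}
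$$
In theorems 1(b) and 2, $\Delta_n$ and $h\bar H'$ tend to 0 because $\zeta\to0$. In theorem 3 they vanish for $j,k\le p_0$, by the symmetry of $\Phi$.

### A.2. Changes between grid points

We first locate the changes. Equation (4) implies that
$$
(L_k-L_j)/(nh^2q')=(Z_{n,j}^2-Z_{n,k}^2)/2+o_p(1).
$$

In theorem 1, changes can therefore occur only near $\tau^*$, between predictors 1 and 2. By lemma 2(a), $\bar H$ is increasing there with slope of exact order $(\epsilon h^{1/2})^{-1}$, and has one zero $\tau_n^*=\tau^*+O(h)$. Since $H-\bar H=O_p(h^{-1/2})$, all changes lie within $O_p(\epsilon)$ of $\tau_n^*$, uniformly in $r$. This proves the opening statement of theorem 1.

In theorem 3 only indices $j,k\le p_0$ compete, and for these
$$
h^{1/2}H/q'=m_1\{B_{n,j}-B_{n,k}+r(j-k)\}+o_p(1).
$$

In theorems 2 and 3 the compact sets $\mathcal K_{jks}$ are almost surely disjoint. A common point would be a zero of a non-degenerate planar Brownian bridge with continuously differentiable drift, and such a process has no zero in $\mathcal T$. For the same reason $\max_{1\le i\le p}|Z_i|>0$ in theorem 2. On $\mathcal K_{jks}$, the limit at $r=0$ of the right-hand side of equation (6) is non-zero, because $j\ne sk$. Almost surely no such set contains $\bar\tau$, so an incomplete last cell can be ignored.

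By compactness, in each of the three theorems the following *regular event* has limiting lower probability arbitrarily near 1, for large $K$ and small $\eta$. These constants do not depend on $\delta$.

(i) All $|w_k|\le K$. In theorem 1, all changes lie within $K\epsilon$ of $\tau_n^*$.

(ii) If a cell contains a change for some $r\le\eta$, there is a pair $(j,k)$ that contains all minimizing indices on that cell for all $r\le\eta$. For this pair, $\partial_rH$ has constant sign and $|\partial_rH|\ge h^{-1/2}/K$ there.

For $\tau$ in such a cell, it follows that
$$
\operatorname{Leb}\{r\le\eta:|H(\tau)|\le y\}\le2Kh^{1/2}y.\tag{14}
$$

**Lemma 3.** Let $\gamma_n=\zeta$ in theorem 1(b), and $\gamma_n=h^{1/2}$ in theorems 2 and 3. For the original sample and every $y>0$,
$$
\lim_{\delta\downarrow0}\limsup_nP\{\gamma_n(N_n-N_{n,\delta})>y\}=0.
$$

*Proof.* We adapt the averaging behind Banach's indicatrix formula. Work on the regular event, with the remainder in equation (13) and $|h\bar H'|$ at most $\delta$. Put
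$$
\omega_l=\sup\{|G_{\tau_l}(w+te_0)-G_{\tau_l}(w)|:|w|\le K,\ 0\le t\le\delta\}.
$$
If the grid misses a change in cell $l$, then $H$ is not strictly monotone there. Its derivative is then bounded by its own oscillation on the cell. By equation (13), $|\partial_\tau H|\le C(\omega_l+\delta)/h$.

Divide the cell into $M$ equal pieces. For such a value of $r$, a piece containing a discontinuity of $\hat k_n$ contains a zero of $H$, so $|H|\le C\delta(\omega_l+\delta)/M$ at its left end. Each discontinuity contributes at most 2 to $N_n$. Apply inequality (14) to each piece, sum, and let $M\to\infty$ using Fatou's lemma. This gives
$$
\int_0^\eta(\text{number of changes missed in cell }l)\,\mathrm dr\le C\delta h^{1/2}(\omega_l+\delta).
$$
By lemma 1(b), $E\omega_l\le C\delta^{1/3}$. There are $O\{1/(\delta h)\}$ cells, and in theorem 1(b) only a non-random set of $O\{\epsilon/(\delta h)\}$ cells matters.

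Markov's inequality, averaged over $r\in[0,\eta]$, and inequality (2) bound the probability in the lemma by
$$
C\delta^{1/3}/(y\eta)+C_0\eta+P(\text{regular event fails})+o(1).
$$
Let $n\to\infty$ and $\delta\to0$, and then let $\eta\to0$ and $K\to\infty$. ∎

### A.3. A counting lemma

Now let $r=0$. Fix $(j,k,s)$, and put $D=X_j-sX_k$, $\sigma^2=ED^2$ and $\bar m=m_j-sm_k$. Define
$$
W_n(\tau)=\frac{Z_{n,j}-sZ_{n,k}}\epsilon=\frac{\bar m(\tau)}\epsilon+n^{-1/2}\sum_iD_i\{\tau-I(U_i\le\tau)\}.
$$
Its uniform limit is $W=Z_j-sZ_k$ in theorem 2. In theorem 3, with $j,k\le p_0$ and $s=1$, it is $W=B_j-B_k$.

Call random intervals $I_l$ *local* if their end points have uniformly bounded second moments and, for some fixed $K_0$, each $I_l$ is the same function of the points
$$
\{((U_i-\tau_l)/h,\,x_i):|U_i-\tau_l|\le K_0h\}
$$
in its *window*. The function may depend on $n$, and the intervals may be empty. Let $\lambda_n=E|I_l|$ and $\xi_l=I\{h^{-1/2}W_n(\tau_l)\in I_l\}$. We call $\xi_l=1$ a *hit*.

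**Lemma 4.** Let the $I_l$ be local.

(a) In theorems 2 and 3, for every interval $J\subset\mathcal T$,
$$
h^{1/2}\sum_{\tau_l\in J}\xi_l-\lambda_n\ell_W(J)/\delta\to0\quad\text{in probability.}
$$

(b) In theorem 1(b), if $\lambda_n\to\lambda$, then
$$
\mathcal A:=\zeta\sum_{|\tau_l-\tau^*|\le\epsilon^{1/2}}\xi_l\xrightarrow{\mathrm d}\lambda\mathcal E/(\delta g).
$$

The proof uses the classical device of identifying an additive functional through its conditional means (Darling and Kac, 1957; Dynkin, 1965).

*Proof. Step 1: normal approximation.* Let $\mathcal F_t$ be generated by all the $x_i$ and all the $U_iI(U_i\le t)$. Then $\xi_l$ is $\mathcal F_{\tau_l+K_0h}$-measurable. Take $t\in\mathcal T\cup\{0\}$ with $t\le\tau_l-2K_0h$, and put
$$
\nu=\frac{\bar m(\tau_l)}\epsilon+\frac{1-\tau_l}{1-t}\Big\{W_n(t)-\frac{\bar m(t)}\epsilon\Big\},\qquad V=\frac{\sigma^2(\tau_l-t)(1-\tau_l)}{1-t},
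$$
where the term in braces is 0 for $t=0$. Direct calculation gives
$$
W_n(\tau_l)-\nu=n^{-1/2}\sum_{U_i>t}D_i\Big\{\frac{\tau_l-t}{1-t}-I(U_i\le\tau_l)\Big\}.
$$

Let $\Omega_n$ be the event that, for all intervals $J\subset[0,1]$, both $|\sum_{U_i\in J}D_i|$ and $|\sum_{U_i\in J}D_i^2-n|J|\sigma^2|$ are at most $n^{1/2}h^{-1/4}$. The bracketing bound and the bounded differences inequality give $P(\Omega_n^c)=O(h^{10})$. By Doob's inequality, $\sup_tP(\Omega_n^c\mid\mathcal F_t)$ has $L_2$-norm $O(h^5)$. Contributions from $\Omega_n^c$ are thus negligible even when summed over pairs of cells, and we omit them.

Condition on $\mathcal F_t$ and on the observations in window $l$. The remaining $U_i$ are independent, and each lies below $\tau_l$ with probability $(\tau_l-t-K_0h)/(1-t-2K_0h)$. Let $T_l$ be the sum of the absolute values of $\sum D_i$ over the two halves of the window. The conditional mean and variance of $W_n(\tau_l)$ are
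$$
\nu'=\nu+O(h^{3/4}+n^{-1/2}T_l),\qquad V'=V[1+o(1)+O\{h/(\tau_l-t)\}]\asymp\tau_l-t .
$$
Write $\varphi_V$ for the $N(0,V)$ density. By the Berry–Esseen theorem, the conditional probability of a hit is
$$
\int_{h^{1/2}I_l}\varphi_{V'}(y-\nu')\,\mathrm dy+O[\{n(\tau_l-t)\}^{-1/2}].\tag{15}
$$

*Step 2: truncation.* Replace $I_l$ by the empty set unless $I_l\subset[-M,M]$ and $T_l\le M(nh)^{1/2}$. Since $ET_l^2\le Cnh$, this changes $\lambda_n$ by $O(1/M)$. By expression (15) with $t=0$, it changes the normalized sum in part (a) by $O(1/M)+o(1)$ in mean.

In part (b), Chebyshev's inequality shows that all the intervals $h^{1/2}I_l$ lie in $[-1,1]$ with probability $1-O(\epsilon^{1/2})$. All hits are therefore within $O_p(\epsilon)$ of $\tau^*$, and the same mean bound applies on each range $|\tau_l-\tau^*|\le K\epsilon$. It is thus enough to prove the lemma for truncated intervals. For these, expression (15) gives
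$$
E(\xi_l\mid\mathcal F_t)=h^{1/2}\lambda_n(t)\varphi_{V^*}(\nu^*)+O[\{n(\tau_l-t)\}^{-1/2}].\tag{16}
$$
Here $\nu^*=\nu+O(h^{1/2})$, $V^*$ obeys the bounds for $V'$, and $\lambda_n(t)=E(|I_l|\mid\mathcal F_t)$.

Given $\mathcal F_t$, all windows to the right of $t$ have the same law. Hence $\lambda_n(t)$ is also the conditional mean of the average interval length over $\lceil\log(1/h)\rceil$ disjoint windows to the right of $\bar\tau$. The points in these windows are within total variation distance $O\{h\log(1/h)\}$ of a Poisson process, for which the windows are independent. The average is bounded, so it differs from $\lambda_n$ by $o(1)$ in $L_2$. Doob's inequality gives $\sup_{t\le\bar\tau}|\lambda_n(t)-\lambda_n|\to0$ in $L_2$.

*Step 3: part (a).* Split $J$ into blocks $(t_i,t_{i+1}]$ of length $\varrho$. Let $\mathcal A_i$ be $h^{1/2}$ times the number of hits with $t_i+2K_0h\le\tau_l\le t_{i+1}-K_0h$. It is $\mathcal F_{t_{i+1}}$-measurable, and the omitted hits contribute $o(1)$.

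Equation (16) is at most $Ch^{1/2}(\tau_l-t)^{-1/2}$. Using this bound twice gives $E\mathcal A_i^2\le C\varrho^{3/2}+o(1)$. Equation (16) also gives
$$
E(\mathcal A_i\mid\mathcal F_{t_i})=\frac{\lambda_n}\delta\int_{t_i}^{t_{i+1}}\varphi_V(\nu)\,\mathrm d\tau+o_p(1),
$$
where $V$ and $\nu$ are evaluated with $(t_i,\tau)$ in place of $(t,\tau_l)$. Since $W_n(t_i)\to W(t_i)$, the integral converges to the conditional mean of $\ell_W(t_i,t_{i+1}]$ given $W$ up to time $t_i$.

The same Gaussian density bound gives $E\{\ell_W(t_i,t_{i+1}]^2\}\le C\varrho^{3/2}$. By orthogonality of martingale differences, $\sum_i\mathcal A_i$ and $\ell_W(J)$ each differ from their sums of conditional means by $O(\varrho^{1/4})+o(1)$ in $L_2$. Let $n\to\infty$ and then $\varrho\to0$.

*Step 4: part (b).* Put $\lambda^*=\lambda/(\delta g)$. Since $\bar m(\tau^*)=0$ and $\bar m'(\tau^*)=g$, summing equation (16) with $t=0$ gives $E\mathcal A\to\lambda^*$.

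After a hit at $\tau_l$, put $t=\tau_l+K_0h$. The truncation ensures that $W_n(t)=O(h^{1/2})$. Write later grid points as $t+\epsilon^2u$, so that $u$ has mesh $\delta\zeta^2$. In equation (16),
$$
\nu^*/\epsilon=\{g+o(1)\}u+O(\zeta),\qquad V^*/\epsilon^2=\sigma^2u\{1+o(1)+O(\zeta^2/u)\}\asymp u .
$$
For $u\ge2K_0\zeta^2$ it follows that
$$
\epsilon\,\varphi_{V^*}(\nu^*)\le Cu^{-1/2}\exp(-u/C).\tag{17}
$$
Grid points with smaller $u$ contribute $O(\zeta)$ to $\mathcal A$, and the Berry–Esseen errors contribute $O(h^{1/2})$.

The conditional mean, given $\mathcal F_t$, of the part of $\mathcal A$ that follows the hit is therefore bounded. Uniformly over hits within $O(\epsilon)$ of $\tau^*$, it converges in probability to
$$
\frac\lambda\delta\int_0^\infty\varphi_{\sigma^2u}(gu)\,\mathrm du=\lambda^* .
$$
Boundedness gives $E\mathcal A^2\le C$. Apply the convergence at the first hit at which the partial sum exceeds $y>0$. The overshoot is at most $\zeta$, so
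$$
E(\mathcal A-y)_+=\lambda^*P(\mathcal A>y)+o(1).
$$
The survival function $\bar F$ of any limit law thus satisfies $\int_y^\infty\bar F=\lambda^*\bar F(y)$ for almost all $y>0$, and $\int_0^\infty\bar F=\lambda^*$. This identifies the law as that of $\lambda^*\mathcal E$. ∎

### A.4. Proofs of theorems 1(b), 2, 3 and 4

Fix $\delta$. Put $A_n=(Z_{n,j}+sZ_{n,k})/2$ and
$$
S_l(w,w')=\int_0^\delta\{G_{\tau_l,0}(w'+te_0)-G_{\tau_l,0}(w+te_0)\}\,\mathrm dt .
$$
Evaluate $q'$, $A_n$, $w_j$ and $w_k$ at $\tau_l$. Equations (4) and (13) give, uniformly in $l$,
$$
\begin{aligned}
H(\tau_l)/q'&=A_nh^{-1/2}W_n(\tau_l)+R_{\tau_l}(w_j,w_k)+o_p(1),\\
\{H(\tau_{l+1})-H(\tau_l)\}/q'&=S_l(w_j,w_k)+o_p(1).
\end{aligned}\tag{18}
$$

For non-random $\vartheta=(w,w',A)$ with $A\ne0$, let $I_l(\vartheta)$ have end points
$$
-R_{\tau_l}(w,w')/A\quad\text{and}\quad-\{R_{\tau_l}(w,w')+S_l(w,w')\}/A .
$$
The variable $S_l(w,w')$ is a sum of independent centred terms of size $O\{(nh)^{-1/2}\}$. It is asymptotically normal, and its variance tends to
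$$
E\int_0^\delta\!\!\int_0^\delta\{|(w'-w)^{\mathrm T}\tilde X|-|t-t'|\}_+\,\mathrm dt\,\mathrm dt' .
$$
Thus $E|I_l(\vartheta)|/\delta$ has a limit that is continuous in $\vartheta$. At a tie, the limit of $(w_j,w_k,A_n)$ satisfies $(w'-w)^{\mathrm T}\tilde X=-AD$. There the limit of $E|I_l(\vartheta)|/\delta$ equals $\kappa_\delta(D,|A|)$.

Form $I_l^+$ and $I_l^-$ by moving both ends of $I_l(\vartheta)$ outwards and inwards respectively. The distance moved is $\eta$ plus the largest displacement of either end point over the $\eta$-ball about $\vartheta$. By lemma 1(b) these intervals are local, and their mean lengths are $E|I_l(\vartheta)|+O(\eta^{1/3})$, locally uniformly in $\vartheta$.

Consider a range of levels on which only $j$ and $k$ compete and $(w_j,w_k,A_n)$ stays in that ball. Once the remainders in expression (18) are small, a hit of $I_l^-$ forces $H(\tau_l)H(\tau_{l+1})<0$, and $H(\tau_l)H(\tau_{l+1})\le0$ forces a hit of $I_l^+$. Hence
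$$
\#\{\text{hits of }I_l^-\}\le\#\{\text{grid changes}\}\le\#\{\text{hits of }I_l^+\}.\tag{19}
$$

In theorem 1(b), $(w_j,w_k,A_n)$ converges uniformly on $|\tau-\tau^*|\le\epsilon^{1/2}$ to a constant $\vartheta^*$ with $A=a$. Apply lemma 4(b) to both sides of inequality (19), along subsequences on which the mean lengths converge. Letting $\eta\to0$ gives $\zeta N_{n,\delta}\to g^{-1}\kappa_\delta(D,a)\mathcal E$ in distribution.

In theorems 2 and 3, every subsequence has a further subsequence along which the remainders in lemma 2 and expression (18) vanish almost surely. We can also arrange that lemma 4(a) holds almost surely for all pairs, all dyadic subintervals of $\mathcal T$ and all rational $\vartheta$ and $\eta$. Fix such a sample path and a small rational $\eta$.

Take a sufficiently fine dyadic partition. Each closed block $J$ meets at most one set $\mathcal K_{jks}$, and a block meeting none eventually contains no change. On a block that meets $\mathcal K_{jks}$, only $j$ and $k$ compete, and every zero of $W$ belongs to $\mathcal K_{jks}$. Moreover $(w_j,w_k,A_n)$ eventually stays within $\eta$ of one rational $\vartheta$.

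By inequality (19), the limit points of the normalized grid count on this block differ from $\int_J\kappa_\delta\,\mathrm d\ell_W$ by at most $\ell_W(J)$ times a quantity that vanishes with $\eta$, uniformly over blocks. Sum over blocks and let $\eta\to0$. This proves theorem 4.

Finally, $N_n\ge N_{n,\delta}$, and $\kappa_\delta(D,a)\to\kappa_0(D,a)$ uniformly for $a$ in compact subsets of $(0,\infty)$. Lemma 3 now yields theorems 1(b), 2 and 3. ∎

### A.5. Proof of theorem 1(a)

*Sufficiency.* Let $\zeta\to\infty$ and $\delta=1$. Use the perturbed sample on the regular event. The path starts at predictor 1 and ends at predictor 2 with probability tending to 1. If $N_n\ne1$, then $H$ has a zero within $K\epsilon$ of $\tau_n^*$ at which a one-sided derivative is non-positive.

Put $M_l=\sup_{|w|\le K+1}|G_{\tau_l}(w)|$. Near this zero, lemma 2(a) gives $h\bar H'/q'=\zeta\{ag+o(1)\}$. Equation (13) therefore forces $M_l\ge\zeta/C$ in the cell containing the zero. It follows that $|h\,\partial_\tau H|\le CM_l$ on the cell, and hence $|H(\tau_l)|\le CM_l$.

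There are $O(1+\epsilon/h)$ relevant cells, and $EM_l\le C$. By inequality (14), the expected measure of the set of such $r\le\eta$ is at most
$$
Ch^{1/2}(1+\epsilon/h)=C(h^{1/2}+\zeta^{-1})\to0 .
$$
Inequality (2), used as in lemma 3, gives $P(N_n\ne1)\to0$.

*Necessity.* It is enough to show that $\liminf P(N_n\ge3)>0$ along any subsequence on which $\zeta\to\zeta_0<\infty$. If $\zeta_0=0$, this follows from theorem 1(b).

Otherwise $\epsilon\asymp h^{1/2}$. Take $r=0$ and $\delta=1$, and consider the cells with $|\tau_l-\tau^*|\le\epsilon$, whose number is of exact order $h^{-1/2}$. On them $(w_j,w_k,A_n)=\vartheta^*+O_p(\epsilon)$. By lemma 1(a) we may evaluate $R_{\tau_l}$ and $S_l$ at $\vartheta^*$. Equations (4) and (13) become
$$
\frac{H(\tau_l)}{q'A_n}=h^{-1/2}W_n(\tau_l)+\frac{R_{\tau_l}+\Delta_n(\tau_l)}a+o_p(1),\qquad
\frac{H(\tau_{l+1})-H(\tau_l)}{q'A_n}=\frac{S_l}a+\zeta_0g+o_p(1).
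$$

Let $I_l=[1,2]-\{R_{\tau_l}+\Delta_n(\tau_l)\}/a$ when
$$
S_l/a+\zeta_0g\le-3,\qquad |R_{\tau_l}|\le M,\qquad T_l\le M(nh)^{1/2},
$$
and let $I_l$ be empty otherwise. Outside an event of vanishing probability, any hit implies that $H(\tau_l)>0>H(\tau_{l+1})$. This is a change from predictor 2 back to predictor 1, so $N_n\ge3$.

Since $S_l$ has a non-degenerate normal limit, $E|I_l|$ is bounded away from 0 for large fixed $M$. The bounded non-random shifts $\Delta_n(\tau_l)/a$ do not affect equation (16). Taking $t=0$ there shows that $E\sum\xi_l$ is bounded away from 0 and from infinity.

Bound (17) requires only that $\zeta$ be bounded. It shows that the conditional mean number of hits after any hit is bounded, so $E(\sum\xi_l)^2\le C$. By the Cauchy–Schwarz inequality, $\liminf P(\sum\xi_l>0)>0$. ∎

### A.6. Proof of corollary 1

Put $v=\tau(1-\tau)$.

(a) The processes $B_1-sB_2$ and $A=(B_1+sB_2)/2$ are independent, and $B_1=A$ at the zeros of the first. The first has density $\{4\pi v(1-s\Sigma_{12})\}^{-1/2}$ at zero, and
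$$
E|A|^{-1/2}=\Gamma(1/4)\,\pi^{-1/2}\{v(1+s\Sigma_{12})\}^{-1/4}.
$$
Multiply these two quantities by $(2E|X_1-sX_2|/\pi)^{1/2}$, integrate over $\mathcal T$ and sum over $s$.

(b) Let $M=\max_{1\le k\le p}|B_k|$. Let $\Xi(\tau)$ be the sum of the local times in theorem 2, restricted to the sets $\mathcal K_{jks}\cap[\underline\tau,\tau]$. Then
$$
\mathcal N=(2E|X_1-X_2|/\pi)^{1/2}\int_{\mathcal T}M^{-1/2}\,\mathrm d\Xi .
$$
The tie sets are disjoint, and each $B_j-sB_k$ has quadratic variation $2\,\mathrm d\tau$. Tanaka's formula therefore gives
$$
\mathrm dM=\mathrm d\beta-M(1-\tau)^{-1}\mathrm d\tau+\mathrm d\Xi,
$$
where $\beta$ is a standard Brownian motion.

For each $\tau$, $M/(2\log p)^{1/2}\to v^{1/2}$ in $L_1$, at a rate that is uniform in $\tau$. Hence, in probability,
$$
\frac{\Xi(\tau)}{(2\log p)^{1/2}}\to\int_{\underline\tau}^{\tau}\Big\{(v^{1/2})'+\frac{v^{1/2}}{1-t}\Big\}\mathrm dt=\int_{\underline\tau}^{\tau}\frac{\mathrm dt}{2v^{1/2}},
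$$
with $v=t(1-t)$ inside the integrals. This convergence is uniform, by monotonicity. Tanaka's formula then shows that the convergence of $M/(2\log p)^{1/2}$ is also uniform. Substitution in the expression for $\mathcal N$ completes the proof. ∎
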